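# Byzantine Renaming with Õ(n^{4/3}) Bits from Signatures and Private Channels, without Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Fu, Wang and Zheng recently gave a strong, order-preserving renaming algorithm for $n$ synchronous nodes that do not know each other's identities and have no shared randomness. It tolerates $f<(1/3-\delta)n$ Byzantine nodes and sends $\tilde O(n+\min\{nf,T\})$ bits, where $T$ counts Byzantine messages. In the worst case this is quadratic.

We show that $\tilde O(n^{4/3})$ bits suffice with high probability, for all such $f$ and all $T$, against a static adversary, given signatures and private channels. The same bound holds for consensus and for electing a committee of size $O(\log^2 n)$. The algorithm takes $\tilde O(n^{1/3})$ rounds with $O(\log n)$-bit messages, or poly-logarithmically many rounds with $\tilde O(n^{1/3})$-bit messages. It uses fixed, non-explicit tables that the adversary knows.

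The main tool is a system of duels, through which $\tilde O(n^{1/3})$ ordinary signatures convey the decision of $n^{2/3}$ nodes. For a one-shot broadcast game that abstracts this step, we prove that the exponent $1/3$ is optimal.

## 1 Introduction

In *renaming*, $n$ nodes with distinct identities in $[N]$ must choose distinct names from a smaller range. A solution is *strong* if the range is $[n]$. It is *order preserving* if the names of correct nodes increase with their identities.

We study the setting of Bai, Fu, Wang and Zheng [3]. The network is complete and synchronous, and $N\le n^{O(1)}$. A node knows $n$, $N$ and its own identity. It learns who is behind a port only when a message arrives on it. Nodes have ideal signatures of $O(\log n)$ bits, which can be forwarded but not forged, and only the $n$ nodes present can sign.

Before the execution, an adversary who knows the algorithm chooses the identities, the wiring of the ports, and $f<(1/3-\delta)n$ Byzantine nodes. Here $\delta>0$ is a constant. The adversary is computationally unbounded and may move last in each round. We count the bits sent by correct nodes and do not charge for local computation.

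We also assume *private channels*: the adversary sees only what Byzantine nodes receive. The algorithms of [3] do not rely on this assumption. Ours uses it in one place.

With shared randomness, [3] achieves a near-optimal $\tilde O(n)$ bits. Without it, the bound becomes $\tilde O(n+\min\{nf,T\})$. The reason is that every Byzantine node can declare itself a committee member. The algorithm responds by recruiting enough correct members to outnumber them, and each of those must contact everyone. This raises the question: *how much of the $nf$ cost is needed when the adversary sends as many messages as it likes?*

### 1.1 Results and Contribution

Throughout, $\tilde O$ hides poly-logarithmic factors, and "with high probability" (w.h.p.) means with probability $1-n^{-c}$ for any desired constant $c$.

**Contribution I: Renaming.** Linearly many Byzantine nodes can be handled with $\tilde O(n^{1/3})$ bits per node on average.

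**Theorem 1.1.** *Assume signatures, private channels, and a static adversary controlling $f<(1/3-\delta)n$ nodes. There is an algorithm without shared randomness that w.h.p. solves strong, order-preserving renaming with $\tilde O(n^{4/3})$ bits. It takes $\tilde O(n^{1/3})$ rounds with $O(\log n)$-bit messages, or $\tilde O(1)$ rounds with $\tilde O(n^{1/3})$-bit messages.*

This improves the bit bound of [3] whenever $\min\{nf,T\}\ge n^{4/3+\Omega(1)}$. Their algorithm remains cheaper under light attacks, and faster when messages must be short.

**Contribution II: Committee election.** The committee of [3] may have linear size. Ours is always small.

**Theorem 1.2.** *Under the assumptions and within the bounds of Theorem 1.1, w.h.p. all correct nodes obtain:*

1. *the same subset of $[N]$, containing $\Theta(\log^2n)$ nodes, of which at most a $1/3-\delta/2$ fraction are Byzantine;*
2. *the same list of $O(\log n)$ identities, at least one of which belongs to a correct node.*

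**Corollary 1.3.** *Under the same assumptions and bounds, binary consensus is solvable w.h.p.*

**Contribution III: A limit for the central step.** Our algorithm has one correct node convince a silent audience while impostors do the same. The following *shortlisting game* isolates that task.

There are $n$ signers, $n$ listeners, and a uniformly random value in $[n]$. A message has at most $w$ words, each being an $O(\log n)$-bit string, possibly signed. The adversary corrupts at most $t$ signers. It gives each listener a multiset of messages that use only corrupt signatures.

An announcer then sees the value, the corrupt set and all the multisets. It may use any signatures of uncorrupted signers, and it adds one common message to every multiset. Each listener, seeing only its multiset, outputs at most $\ell$ values. A strategy *succeeds* if, against every adversary, the expected fraction of listeners that output the true value is at least $1/2$.

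**Theorem 1.4.** *Every successful strategy for the shortlisting game has $\ell w^2=\Omega(t/\log n)$. For $\Omega(n)\le t<(1/3-\delta)n$, the least achievable $w+\ell$ is $n^{1/3}$ up to poly-logarithmic factors.*

Broadcasting $w$ words and then having each node answer $\ell$ candidates costs $n(w+\ell)$ words. So $n^{4/3}$ is the limit of this communication pattern. Theorem 1.4 is not a lower bound for arbitrary renaming algorithms.

### 1.2 Related Work

**Renaming.** Earlier Byzantine algorithms, such as [13], send $\Omega(n^2)$ messages. Bai et al. [2] obtained subquadratic cost with shared randomness and proved an $\Omega(n)$ lower bound. Table 1 lists the closest results.

| | Bits | Rounds | Shared randomness | Private channels |
|---|---|---|---|---|
| [3] | $\tilde O(n)$ | $\tilde O(1)$ | yes | no |
| [3] | $\tilde O(n+\min\{nf,T\})$ | $\tilde O(1)$ | no | no |
| This work | $\tilde O(n^{4/3})$ | $\tilde O(n^{1/3})$ | no | yes |

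*Table 1. Strong, order-preserving renaming with signatures, $O(\log n)$-bit messages and $f<(1/3-\delta)n$.*

**Committee election.** For unknown identities, Augustine et al. [1] solve agreement and committee election with $\tilde O(n+\min\{T,n^2\})$ bits. They also prove a lower bound that reaches $\Omega(n^{3/2})$ at $T=n^2$. It concerns error-free protocols without signatures against a full-information adversary, so it does not apply here.

When identities and ports are known, $\tilde O(n)$ bits suffice [6, 11]. Boyle, Cohen and Goel [5] balance this cost among the nodes using succinct certificates, which need SNARKs or honestly generated special keys. We assume neither succinct certificates nor verifiable random functions.

**Borrowed ideas.** We use samplers [15], min-wise orderings [7], the phase king method [4], Feige's lightest bin [8], elections along a tree [11], and polynomial secret sharing [14]. Testing popularity through random ports comes from [1, 3]. Our last phase, which assigns names once a committee exists, follows [3]. The duels are in the spirit of refereed games [9]. The lower bound corrupts the nodes that appear in simulated executions, as in [5]. Holtby, Kapron and King [10] prove an $n^{1/3}$ lower bound for a different quantity, the maximum load under static message filtering.

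## 2 Technical Overview

Let $k=\lceil n^{1/3}\rceil$. Our budget allows $\tilde O(k)$ correct nodes to broadcast one word, and $\tilde O(1)$ correct nodes to broadcast $k$ words. It also allows every node to answer $\tilde O(k)$ others. The difficulty is that up to $f$ Byzantine nodes also ask to be answered.

Suppose that every member of some population has a list of $\tilde O(k)$ relays, and that one correct relay is on all the lists. Members can then exchange signed messages through their relays. If the population is mostly correct, they can agree on a short, partly random *seed*. We do this for populations of size $k$, then $k^2$, then $n$.

**From $k$ to $k^2$: a secret lottery.** Fixed tables arrange the identities into $\tilde O(k^2)$ *groups* of about $k$ nodes and $\tilde O(k)$ *districts* of about $k^2$ nodes. Each district is served by $k$ groups.

About $k\log n$ correct nodes volunteer as relays for their groups. A group is small enough to answer all its claimants, and it selects $\tilde O(1)$ of them by lottery. The winners broadcast a $k$-word proof and become relays for the district.

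A corrupt group could let all its correct volunteers win, and their broadcasts would exceed the budget. Each volunteer therefore shares its ticket secretly before the draw. For almost every volunteer, even a rigged draw then matches its ticket with probability only $\tilde O(1/k)$.

**From $k^2$ to $n$: duels.** Some district now agrees on a seed $z^*$, and everyone else must learn it. A majority of the district's signatures would take $k^2$ words. Instead, each seed determines about $k$ *sponsors* in the district, whose signatures certify it. The adversary can certify only $\tilde O(k)$ false seeds.

Each pair of seeds also determines a *jury* of poly-logarithmic size. Only polynomially many juries are corrupt, and $z^*$ is random enough to avoid all of them. So $z^*$ wins its duel against every possible rival. A correct relay broadcasts $\tilde O(k)$ short verdicts, and every node keeps at most one seed per district. The identities inside these seeds are the relays for the whole network.

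**Reaching every node.** The relay must first discover the rivals, which may have been shown to only a few nodes. Nodes therefore report rivals to randomly chosen relays. As more nodes finish, the remaining ones report at a higher rate.

## 3 Preliminary

We identify nodes with their identities. Let $G$ be the correct nodes, $B$ the Byzantine nodes, and $I=G\cup B$. Assume $n$ is large, so $n\le k^3\le2n$. Set
$$\gamma=\delta/20,\qquad \Lambda=\lceil C_1\log N\rceil,\qquad Q=kN^3,$$
where $C_1$ is a sufficiently large constant. The analysis excludes polynomially many events, each of probability $e^{-\Omega(\Lambda)}$.

A *seed* is a sequence of $\Lambda$ entries from $[N]\times[Q]$. Each entry consists of an identity and a *nonce*.

Signed statements carry a tag naming the step, the instance and the subject. Longer statements are signed word by word, with positions. A correct node signs at most one long statement per tag, so its words cannot be recombined. Invalid messages are ignored, and missing values are replaced by defaults.

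### 3.1 Samplers

**Lemma 3.1.** *There is a constant $C=C(\gamma)$ with the following property. Let $M\ge2$, let $\mathcal Y$ be a finite set of labels, and let $C\log(2|\mathcal Y|)\le d\le m$. Put $K=C(m/d)\log M$. There are sets $S(y)\subseteq[M]$, for $y\in\mathcal Y$, such that:*

*(a) For all $A\subseteq[M]$ with $|A|\le2m$ and all $Y\subseteq\mathcal Y$ with $|Y|\ge K$, the average of $|S(y)\cap A|$ over $y\in Y$ is within $\gamma d$ of $d|A|/m$.*

*(b) Every element lies in at most $2d|\mathcal Y|/m+C\log M$ sets.*

*Proof.* Put each element in each set independently with probability $d/m$. For fixed $A$ and $Y$ with $|Y|=j\ge K$, a Chernoff bound shows that (a) fails with probability at most $2e^{-\gamma^2dj/5}$. There are at most $M^{4m}\le2^{4dj/C}$ choices of $A$ and $|\mathcal Y|^j\le2^{dj/C}$ choices of $Y$. Property (b) fails for a given element with probability at most $e^{-(C\log M)/3}$. For large $C$, all these probabilities sum to less than 1. ∎

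Call $y$ *exceptional for $A$* if $|S(y)\cap A|$ differs from $d|A|/m$ by more than $\gamma d$. By (a), fewer than $2K$ labels are exceptional for any one $A$ of size at most $2m$.

Let $r=\Theta(\log^2n)$ be a multiple of $\Lambda$ large enough to serve as $d$ when the labels are pairs of seeds. The algorithm contains the following families, all with $M=N$.

| Family | Labels | $m$ | Nominal size $d$ |
|---|---|---|---|
| groups $\mathrm{Gr}(g)$ | $[\Lambda k^2]$ | $n$ | $k$ |
| districts $\mathrm{Di}(\beta)$ | $[\Lambda k]$ | $n$ | $k^2$ |
| trustees $\mathrm{Tr}(x)$ | $[N]$ | $n$ | $k$ |
| sponsors $\mathrm{Sp}(z)$ | seeds | $k^2$ | $k$ |
| juries $\mathrm{Ju}(z,z')$ | ordered pairs of seeds | $k^2$ | $r$ |
| panels $\mathrm{Pa}(z)$ | seeds | $n$ | $r$ |

These tables are not shared randomness, because Lemma 3.1 holds for every choice of $G$ and $B$ made with knowledge of them.

Assign each group label to one district label, $k$ to each. A group need not be a subset of its district. Write $\mathrm{Sp}_\beta(z)=\mathrm{Sp}(z)\cap\mathrm{Di}(\beta)$ and $\mathrm{Ju}_\beta(z,z')=\mathrm{Ju}(z,z')\cap\mathrm{Di}(\beta)$, with nominal sizes $k$ and $r$.

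A set of nominal size $d$ is *balanced* if it contains at least $(2/3+\delta/2)d$ correct nodes, at most $(1/3-\delta/2)d$ Byzantine nodes, and at most $2d$ nodes in all. A *quorum* consists of signatures of $\lceil2d/3\rceil$ distinct members. In a balanced set, the correct members can form a quorum, and every quorum has at least $(1/3+\delta/2)d$ correct signers.

A district is *regular* if it is exceptional for neither $G$ nor $B$. A regular district is balanced. Apply Lemma 3.1 to $G$, $B$ and $I$, and to the intersections of $G$ and $B$ with a regular district. For $C_1\ge40C$ this gives:

- **(F1)** Every identity lies in at most $5\Lambda$ groups and at most $5\Lambda$ districts.
- **(F2)** At most a tenth of the groups are unbalanced, and at most a tenth of the districts are irregular. At most $\Lambda k^2/10$ trustee sets are unbalanced. Also $\sum_{x\in I}|\mathrm{Tr}(x)\cap I|\le2nk$.
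- **(F3)** If $\beta$ is regular, fewer than $\Lambda k$ seeds have an unbalanced $\mathrm{Sp}_\beta$, and at most $\Lambda n$ pairs have an unbalanced $\mathrm{Ju}_\beta$. At most $\Lambda n$ seeds have an unbalanced panel.

### 3.2 Agreement through Relays

A *population* $P$ is the set of nodes in a group, in a district, or in the whole network. Each correct member has a list of *relays* whose ports it knows.

A nonempty set $H\subseteq P\cap G$ is a *core* if $|P\setminus H|\le(1/3-\delta/2)|P|$ and some correct node acting as a relay is on the list of every member of $H$.

Appendix A constructs the two subroutines below. Each has $\tilde O(1)$ steps. Whether or not a core exists, a member sends $\tilde O(1)$ bits per relay, and a correct relay sends $\tilde O(1)$ bits per port.

**Lemma 3.2 (`Agree`).** *Let $H$ be a core. Each member has an input of $\tilde O(1)$ bits and a sequence of at most $2\Lambda$ identities, called kings. Suppose that, at some position, all members of $H$ have the same king, and that this king is in $H$. Then w.h.p. all members of $H$ output the same value. If their inputs are equal, they output that input.*

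**Lemma 3.3 (`Seed`).** *Let a core $H$ and a set $W\subseteq[Q]$ with $|W|\ge Q/2$ be determined before the call. Then w.h.p. all members of $H$ output the same seed, and it has an entry in $H\times W$.*

The nodes need not know $H$ or $W$.

### 3.3 Secret Tickets

Fix a prime $q\in(N,2N]$. The *share* of a polynomial $\varphi\in\mathbb F_q[X]$ at $v$ is $(\varphi(v),\varphi'(v),\dots,\varphi^{(s-1)}(v))$. We use the list-decoding theorem for univariate multiplicity codes.

**Lemma 3.4 (Kopparty, Ron-Zewi, Saraf and Wootters [12, Theorem 4.1]).** *For every $\eta>0$ there are constants $s$ and $L$ such that the following holds for every prime $q$ and every $\Delta<q$. Prescribe shares at any $m$ distinct points of $\mathbb F_q$. Then at most $L$ polynomials of degree at most $\Delta$ match at least $\Delta/s+\eta m$ of them.*

We take $\eta=\delta/4$ and $\Delta=s\lfloor k/3\rfloor$.

## 4 Renaming Algorithm without Shared Random Bits

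To *announce* is to send one's identity to all nodes. Every step has a predetermined duration.

### 4.1 Committee Election

The first procedure gives each district a short list of relays, called *delegates*.

> **Figure 1: `SecretLottery`.**
>
> 1. Each node *volunteers* with probability $\Lambda/k^2$ and, if it does, announces. The members of $\mathrm{Tr}(x)$ reply to an announcement by $x$.
> 2. A volunteer $x$ picks a uniform *ticket* $\tau_x\in\{0,\dots,k-1\}$. It picks a uniform polynomial $\varphi_x$ of degree at most $\Delta$ with $\varphi_x(0)=\tau_x$. It sends each trustee $v$ that replied the share at $v$, and $v$ returns a signed *receipt* for $x$ and that share. A trustee signs at most one receipt per $x$, and only in this step.
> 3. Each group runs `Seed`. A member's relays are the group members that announced to it, or nobody if more than $2k$ did. The *draws* are the output nonces modulo $k$.
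> 4. A volunteer whose ticket is a draw in one of its groups is a *winner*. It sends everyone an *opening*: its polynomial and a quorum of matching receipts from its trustees.
> 5. For each of its groups $g$ and each draw $\tau$, a node lists the members $x$ of $g$ that sent it an opening with constant term $\tau$. If there are at most $4\Lambda$, it sends each a signed *endorsement* of $(g,x)$.
> 6. A winner with a quorum of endorsements from a group sends it to everyone. For each $g$, a node lists the members of $g$ that sent it such a quorum for themselves. If there are at most $24\Lambda^2$, it registers them as delegates of the district of $g$.

Each node registers at most $24\Lambda^2k$ delegates per district. A correct winner *serves* the districts of all its groups.

The next two procedures publish a district's seed. A *vote* for $z$ in $\beta$ is a signature on $(\beta,z)$ by a member of $\mathrm{Di}(\beta)$. A *certificate* for $z$ is a quorum of votes for $z$ from $\mathrm{Sp}_\beta(z)$. A *verdict for $z$ over $z'$* is a quorum of votes for $z$ from $\mathrm{Ju}_\beta(z,z')$. Put
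$$\nu=\lceil\log_2(\Lambda k)\rceil+1,\qquad p_j=2^j\Lambda^2k\nu/n,$$
and let $J$ be the largest $j$ with $p_j\le1$. All nodes start *unsettled*.

> **Figure 2: `Certify` and `Sweep`.**
>
> `Certify`:
> 1. Each district runs `Seed` with its delegates as relays. Each member votes for its output and sends the vote to those delegates.
> 2. A winner serving $\beta$ takes the seed with the most votes as its own. It sends everyone a certificate for that seed, if it has one. Node $v$ fixes $Z_v(\beta)$ as the set of seeds of $\beta$ whose certificates it receives in this step.
>
> `Sweep`$(j)$: perform Steps 1 and 2 a total of $\nu$ times, then Step 1 again, then Step 3.
> 1. A winner serving $\beta$ sends everyone its list of seeds of $\beta$ with known certificates, truncated to $\Lambda k$ seeds. It adds a verdict for its own seed over each other listed seed, where it has one.
> 2. An unsettled node $v$ selects each pair $(\beta,x)$, with $x$ a delegate of $\beta$, independently with probability $p_j$. For a selected pair, it picks uniformly a seed of $Z_v(\beta)$ missing from the latest list of $x$, if there is one. It reports this seed to $x$ with its certificate.
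> 3. For each $\beta$, an unsettled node $v$ *accepts* $z\in Z_v(\beta)$ if $z$ is the unique seed with received verdicts over all other seeds of $Z_v(\beta)$. It sets $R_v$ to the identities occurring in the seeds just accepted.

Note that $|R_v|\le\Lambda^2k$. The complete election is as follows.

> **Figure 3: `Elect`.**
>
> 1. Run `SecretLottery`, `Certify` and `Sweep`$(0)$.
> 2. Each node probes $\Lambda$ independent uniform ports. Node $v$ answers only members of $R_v$, once each. A node becomes a *hub* and announces if more than half of its sampled ports answer, counted with multiplicity.
> 3. The whole network runs `Seed`. The relays of $v$ are the announced hubs in $R_v$. Each node signs its output and sends it to these relays.
> 4. Run `Check`. For $j=1,\dots,J$, run `Sweep`$(j)$ and then `Check`.
> 5. Run `Check` once more, with each request sent to all nodes.
>
> `Check`: an unsettled node $v$ sends a uniformly random seed $\rho$ to the announced hubs in $R_v$. A hub handles one request per port. It returns a quorum from $\mathrm{Pa}(\rho)$ of Step 3 signatures on a single seed, if it has one. On receiving such a quorum, $v$ *settles* on that seed.

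A node that settles on $y$ takes $\mathrm{Pa}(y)$ as the *committee* and the $\Lambda$ identities in $y$ as the *leaders*.

### 4.2 Distribute New Identities

We use the rotating leaders and bounce forwarding of [3]. To *bounce* up to $n$ short items, a source sends each item to $\Lambda$ random ports. Every node forwards up to $3\Lambda$ items per authorized source to the destinations. For a correct source, w.h.p. no port receives more than $3\Lambda$ items and every item reaches a correct forwarder.

> **Figure 4: `Assign`.**
>
> Leaders and committee members announce. Every node sends its signed identity to the announced members. Member $c$ records the senders as $I_c$. Then, for $i=1,\dots,\Lambda$:
>
> 1. The members bounce these signed identities to leader $i$.
> 2. The leader sorts the validly signed identities it received. It signs $(i,u,\mathrm{rank}(u))$ for each, and bounces these statements to the members.
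> 3. Member $c$ forwards to each $u\in I_c$ one signed rank for $u$, if it has one. Each node adopts one such rank and reports it to all members.
> 4. Member $c$ checks that it had a rank for every $u\in I_c$. It also checks that the validly signed ranks reported by their owners lie in $[n]$ and strictly increase with the identities. If both checks pass, it sends everyone a signed approval.
> 5. All nodes run `Agree`, with the leaders as kings and the announced leaders as relays. A node's input is 1 if it has a quorum of approvals, and 0 otherwise. On output 1, it halts with its adopted rank.

## 5 Analysis for the Algorithm

Each lemma assumes the high-probability conclusions of the preceding ones.

### 5.1 Correctness of the committee election process

The lottery must produce a useful correct winner, and it must not produce many correct winners.

**Lemma 5.1.** *W.h.p. there are $\tilde O(k)$ correct volunteers and $\tilde O(1)$ correct winners. Moreover, some correct winner $x^*$ serves a regular district $\beta^*$ and is registered as its delegate by every correct node.*

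*Proof.* Let $U$ be the set of nodes with unbalanced trustee sets, so $|U|\le\Lambda k^2/10$. Call a group *nice* if it is balanced, its district is regular, and it has at most $2\Lambda$ members in $U$.

By (F1), $\sum_g|\mathrm{Gr}(g)\cap U|\le\Lambda^2k^2/2$. Hence at most a quarter of the groups violate the last condition, and by (F2) at least half of the groups are nice. The number of correct nodes in nice groups is therefore at least
$$\frac{(\Lambda k^2/2)(2k/3)}{5\Lambda}=\frac{k^3}{15}.$$

Let $S$ be the set of correct volunteers outside $U$. By Chernoff bounds, w.h.p.:

- there are at most $2\Lambda k$ correct volunteers, and $O(\Lambda^2)$ of them are in $U$;
- at least $\Lambda k/20$ members of $S$ lie in nice groups;
- every nice group has at most $\Lambda$ correct volunteers.

Say that a Byzantine node $x\notin U$ *can open* $\tau$ if some polynomial of degree at most $\Delta$ with constant term $\tau$ matches the receipts of at least $(1/3+\delta/2)k$ correct trustees of $x$. Any valid opening by $x$ requires this, and the condition is determined at the end of Step 2. Call $\tau$ *quiet* in $g$ if at most $4L$ Byzantine members of $\mathrm{Gr}(g)\setminus U$ can open it.

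**Claim 5.1.1.** *W.h.p., in every nice group with a correct volunteer, all correct members obtain the same draws, and one draw is quiet.*

A node $x\notin U$ has $m\le2k$ correct trustees, and $\Delta/s+\delta m/4\le(1/3+\delta/2)k$. Apply Lemma 3.4, prescribing arbitrary shares for trustees that signed nothing. It shows that $x$ can open at most $L$ values.

A nice group has at most $k$ Byzantine members, so at most $k/4$ values are not quiet. Its correct members form a core, because it has at most $2k$ members and a correct volunteer. Let $W$ be the set of nonces with quiet residue modulo $k$. Since $k$ divides $Q$, we have $|W|\ge3Q/4$. Lemma 3.3 proves the claim.

Let $\mathcal V$ be the record of Steps 1–3 with the following deleted: the tickets and polynomials of $S$, and the contents of the shares and receipts exchanged between $S$ and correct trustees.

**Claim 5.1.2.** *Conditioned on $\mathcal V$, the tickets of $S$ are independent and uniform.*

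A node of $S$ has at most $\lfloor k/3\rfloor$ Byzantine trustees, located at distinct nonzero points. Their shares and the constant term impose at most $\Delta+1$ linear conditions on its polynomial. By Hermite interpolation, these conditions are independent. So the Byzantine shares are uniform whatever the ticket is. The deleted data are hidden from the adversary, and they affect no other action of a correct node in Steps 1–3. This proves the claim, which is our only use of private channels.

All events considered so far are determined by $\mathcal V$. Fix a $\mathcal V$ in which they hold. Each node of $S$ sees at most $5\Lambda^2$ draws, so it wins with probability at most $5\Lambda^2/k$, independently of the others. Thus w.h.p. there are $O(\Lambda^3)$ correct winners, including those in $U$.

Each member of $S$ in a nice group matches a quiet draw of that group with probability at least $1/k$. Except with probability $e^{-\Lambda/20}$, some $x^*$ does so, in a group $g^*$. At most $2\Lambda+4L+\Lambda\le4\Lambda$ members open this draw. Hence all correct members endorse $x^*$, and it broadcasts a quorum.

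Finally, each correct member of $g^*$ endorses at most $4\Lambda^2$ nodes, and each quorum needs at least $k/3$ correct endorsements. So at most $2k\cdot4\Lambda^2/(k/3)=24\Lambda^2$ nodes have a quorum from $g^*$. Every correct node therefore registers $x^*$. Let $\beta^*$ be the district of $g^*$. ∎

Next we show that the seed of $\beta^*$ has few rivals and defeats all of them.

**Lemma 5.2.** *W.h.p. there are a seed $z^*$ containing a correct identity $u^*$, and a set $Z^*$ of at most $\Lambda k$ seeds, such that in district $\beta^*$:*

*(a) $z^*\in Z_v(\beta^*)$ for every correct $v$, and every seed that ever has a certificate lies in $Z^*$;*

*(b) for every $z\ne z^*$, node $x^*$ holds a verdict for $z^*$ over $z$, and no verdict for $z$ over $z^*$ ever exists.*

*Proof.* The correct members of $\beta^*$ form a core with relay $x^*$. Let $W$ consist of the nonces that occur neither in a seed with unbalanced $\mathrm{Sp}_{\beta^*}$ nor in a pair with unbalanced $\mathrm{Ju}_{\beta^*}$. By (F3), only $O(\Lambda^2n)\le Q/2$ nonces are excluded.

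By Lemma 3.3, all correct members vote for one seed $z^*$ that has a correct identity and a nonce in $W$. Hence $\mathrm{Sp}_{\beta^*}(z^*)$ is balanced, and so are $\mathrm{Ju}_{\beta^*}(z^*,z)$ and $\mathrm{Ju}_{\beta^*}(z,z^*)$ for *every* seed $z$.

Node $x^*$ receives all correct votes. It therefore takes $z^*$ as its own, broadcasts its certificate, and holds all the verdicts in (b). No correct member votes for any other seed, so no balanced set yields a quorum for another seed. This completes (b). It also gives (a), with $Z^*$ consisting of $z^*$ and the seeds with unbalanced $\mathrm{Sp}_{\beta^*}$. ∎

Thus $v$ accepts $z^*$ once the list of $x^*$ covers $Z_v(\beta^*)$. The reports achieve this for most nodes.

**Lemma 5.3.** *Let $0\le j\le J$. If at most $n/2^j$ correct nodes are unsettled before `Sweep`$(j)$, then w.h.p. all but $\gamma n/2^j$ of them accept $z^*$.*

*Proof.* By Lemma 5.2(a), the list of $x^*$ is never truncated. Consider one of the $\nu$ iterations. For an unsettled correct $v$, let $D_v$ be the seeds of $Z_v(\beta^*)$ missing from that list. Define
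$$\omega(z)=\sum_{v:\,z\in D_v}\frac1{|D_v|},\qquad\theta=\frac{\gamma n}{2^{j+1}\Lambda k\nu}.$$

Node $v$ reports a given $z\in D_v$ to $x^*$ with probability $p_j/|D_v|$, independently of other nodes. A seed with $\omega(z)\ge\theta$ is thus missed with probability at most $e^{-p_j\theta}=e^{-\gamma\Lambda/2}$. So w.h.p. all such seeds join the list.

The other seeds have total weight at most $\Lambda k\theta$. A node whose $D_v$ does not shrink to at most half its size contributes more than $1/2$ to this weight. There are therefore at most $2\Lambda k\theta=\gamma n/(2^j\nu)$ such nodes.

Summing over the iterations, all but $\gamma n/2^j$ nodes halve $|D_v|$ every time. Since $2^\nu>\Lambda k$, they end with $D_v=\emptyset$. They accept $z^*$ by Lemma 5.2(b). ∎

**Lemma 5.4.** *W.h.p. the following hold.*

*(a) There are $\tilde O(k)$ correct hubs.*

*(b) At most $n/2^j$ correct nodes are unsettled before `Sweep`$(j)$, and $\tilde O(k)$ before Step 5 of `Elect`.*

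*(c) All correct nodes settle on one seed $y$. It contains a correct identity, and $\mathrm{Pa}(y)$ is balanced.*

*Proof.* At most $10\Lambda^2k$ identities lie in $R_v$ for at least $n/10$ correct nodes $v$. A probe by any other node is answered with probability at most $(1/3+1/10)n/(n-1)<0.45$. A Chernoff bound gives (a).

Let $H$ be the correct nodes that accept $z^*$ in `Sweep`$(0)$. By Lemma 5.3, $|I\setminus H|\le(1/3-\delta+\gamma)n$. Every $v\in H$ has $u^*\in R_v$, so w.h.p. $u^*$ becomes a hub. Then $H$ is a core of the whole network.

Apply Lemma 3.3 with $W$ the nonces that occur in no seed with an unbalanced panel. By (F3), $|W|\ge Q/2$. All members of $H$ obtain one seed $y$ with the two properties in (c), and $u^*$ receives their signatures on it.

At most $\Lambda n$ panel labels are exceptional for $H$ or $I\setminus H$, out of more than $N^\Lambda$. So w.h.p. no correct node picks such a label in any `Check`. For every other label, $H$ supplies a quorum and $I\setminus H$ cannot. Hence a correct node can settle only on $y$, and it does so whenever its request reaches $u^*$.

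In particular, every node that accepts $z^*$ settles in the next `Check`. By Lemma 5.3 and induction, at most $\gamma n/2^j\le n/2^{j+1}$ correct nodes remain after `Sweep`$(j)$ and its `Check`. Since $p_{J+1}>1$, we have $n/2^{J+1}<\Lambda^2k\nu$, which proves (b). In Step 5 every remaining request reaches $u^*$, which proves (c). ∎

### 5.2 Correctness of the renaming process

**Lemma 5.5.** *W.h.p. all correct nodes leave `Assign` together, with a strong and order-preserving renaming.*

*Proof.* One leader is correct. So $G$ is a core, Lemma 3.2 applies, and all correct nodes make the same decision in each iteration.

If they decide 1, some correct node saw a quorum of approvals. Then some correct member $c$ approved. Since $G\subseteq I_c$, every correct node received a rank and reported its adopted rank to $c$. The checks made by $c$ show that these ranks form a valid renaming.

Now suppose leader $i$ is correct. It receives $I_c$ from every correct member $c$. It ranks at most $n$ identities, because only nodes that are present can sign. Every correct member receives all its statements, and no other ranks carry its signature for this iteration. So all correct members approve, and the decision is 1. ∎

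### 5.3 Complexity analysis

**Lemma 5.6.** *W.h.p. `Elect` and `Assign` send $\tilde O(nk)$ bits. They have $\tilde O(1)$ steps, in each of which a correct node sends $\tilde O(k)$ bits per port.*

*Proof.* We count the traffic by type.

- *Volunteers and hubs.* There are $\tilde O(k)$ correct ones. Each spends $\tilde O(n)$ bits on announcements, shares, relaying and checks.
- *Winners.* There are $\tilde O(1)$ correct ones, each serving at most $5\Lambda$ districts. Each sends $\tilde O(k)$ bits per port.
- *Trustees.* Replies and receipts cost $\tilde O(nk)$ bits by (F2).
- *Members.* By (F1), a node belongs to $\tilde O(1)$ populations. It has $\tilde O(k)$ relays in each. It sends $\tilde O(1)$ endorsements and probes, and answers $\tilde O(k)$ probes. Its votes and its requests in Step 4 of `Elect` also cost $\tilde O(k)$ bits.
- *Reports.* In one iteration of `Sweep`$(j)$, the expected number of selected pairs is at most $(n/2^j)\cdot24\Lambda^3k^2\cdot p_j=\tilde O(k^3)$. A Chernoff bound gives the same order w.h.p. Each report has $\tilde O(k)$ bits.
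- *Last check.* Here $\tilde O(k)$ nodes send $\tilde O(1)$ bits to everyone.
- *Assignment.* There are $\tilde O(1)$ leaders and committee members, so `Assign` costs $\tilde O(n)$ bits.

The total is $\tilde O(nk+k^4)=\tilde O(nk)$. Every loop has $\tilde O(1)$ iterations. The longest transmissions are openings, quorums and verdict lists, each of $\tilde O(k)$ bits. By (F1), a correct node sends $\tilde O(1)$ of these per port and step. ∎

### 5.4 Proof of main theorems

Theorem 1.2 follows from Lemmas 5.4 and 5.6, and Theorem 1.1 follows by adding Lemma 5.5. Each step takes $O(1)$ rounds with $\tilde O(k)$-bit messages, or $\tilde O(k)$ rounds with $O(\log n)$-bit messages. For Corollary 1.3, the leaders announce, and all nodes run `Agree` on their inputs with the leaders as kings and relays. ∎

## 6 Analysis for the Shortlisting Game

*Proof of Theorem 1.4.* **Lower bound.** Fix a strategy. Let $h=O(w\log n)$ be a positive integer such that there are at most $2^h$ pairs (value, message). Put $m=10\ell$ and $b=50h$. We show that the strategy fails if $mbw\le t$. In that case $h\le n/500$ and $m\le n/50$.

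Given a distribution $\mu$ on pairs, the adversary draws an $m\times b$ array $\mathcal A$ of independent samples from $\mu$. It corrupts every signer appearing in $\mathcal A$, which is at most $mbw\le t$ signers. For each listener $v$ it picks an independent uniform $E_v\in[b]^m$. From each row $i$, it gives $v$ the message in column $E_v(i)$.

Let $X$ be the true value together with the announcer's message. The law of $X$ is a polynomial function of $\mu$. By Brouwer's fixed-point theorem, we can choose $\mu$ so that $X$ has law $\mu$. The value in a sample from $\mu$ is then uniform in $[n]$.

Write $\mathsf I$ for mutual information. The $E_v$ are independent of each other and of $\mathcal A$, so
$$\sum_v\mathsf I(E_v;X\mid\mathcal A)\le h.$$
Let $E$ be uniform in $[b]^m$ and independent of everything else. By Pinsker's inequality and concavity, the total variation distance between $(\mathcal A,X,E_v)$ and $(\mathcal A,X,E)$, averaged over $v$, is at most $\sqrt{h/(2n)}<0.04$.

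For $e\in[b]^m$, let $\mathcal A_e$ be the $m$ entries that $e$ selects. Adding a common shift modulo $b$ to all coordinates of $e$ gives $b$ disjoint, hence independent, selections. Their mutual informations with $X$ sum to at most $h$. So the average of $\mathsf I(X;\mathcal A_e)$ over $e$ is at most $h/b$. By Pinsker's inequality again, $(X,\mathcal A_E)$ is within distance $\sqrt{h/(2b)}=0.1$ of $m+1$ independent samples from $\mu$.

For independent samples, symmetry makes the listener equally likely to output each sample's value. A given sample shares its value with another with probability at most $m/n$. So the listener outputs the true value with probability at most $\ell/(m+1)+m/n\le0.12$.

The expected fraction of successful listeners is thus at most $0.04+0.1+0.12<1/2$. A successful strategy must have $500\ell hw>t$, that is, $\ell w^2=\Omega(t/\log n)$. For $t=\Omega(n)$ this gives $w+\ell=\Omega((n/\log n)^{1/3})$.

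**Upper bound.** Use the tables of Section 3 with $N=n$. The announcer knows the corrupt set, so it can pick a regular district $\beta^*$. It forms a seed $z^*$ whose first identity is the value and which has a nonce in the set $W$ from the proof of Lemma 5.2. It sends a certificate for $z^*$, together with verdicts over the fewer than $\Lambda k$ seeds with unbalanced $\mathrm{Sp}_{\beta^*}$.

Each listener applies Step 3 of `Sweep` to the certified seeds it sees, and outputs the first identity of each accepted seed. As in Lemma 5.2, every certified rival in $\beta^*$ is covered by a verdict, and none has a verdict over $z^*$. So every listener accepts $z^*$. Both $w$ and $\ell$ are $\tilde O(k)$. ∎

## Appendix A: The Agreement and Seed Subroutines

Write identities as binary strings of equal length. For a prefix $\sigma$, let $P_\sigma$ and $H_\sigma$ be the members of $P$ and $H$ with that prefix.

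Fix a family $\Pi$ of $\lceil N/\gamma^2\rceil$ orderings of $[N]$ with the following property. For all $A'\subseteq A\subseteq[N]$ with $A\neq\emptyset$, the fraction of orderings in which the first element of $A$ lies in $A'$ is within $\gamma$ of $|A'|/|A|$. Such a family exists, because by Hoeffding's inequality random orderings fail with probability at most $3^N\cdot2e^{-2N}<1$.

**Exchanges.** In an *exchange*, each member sends its relays one signed *post* of $\tilde O(1)$ bits and $\tilde O(1)$ *queries* $(\sigma,\pi)$, with $\pi\in\Pi$. A relay answers a query with the post of the $\pi$-first member of $P_\sigma$ from which it received one. It answers only the prescribed number of queries per port. Among the validly signed answers with authors in $P_\sigma$, the asker keeps the one whose author is $\pi$-first.

If the asker and the $\pi$-first member of $P_\sigma$ are both in $H$, the asker obtains that member's post. The correct relay supplies it, and no other relay can forge it or supply an earlier author.

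**Polls.** A *poll* of $P_\sigma$ consists of $\Lambda$ queries with fresh uniform orderings, drawn after the core's posts are determined. Let $b=|P_\sigma\setminus H|/|P_\sigma|$. Let $h_a$ be the fraction of $P_\sigma$ that is in $H$ and posted $a$. W.h.p., for all $a$ at once, the fraction of queries answered with $a$ lies in
$$[\,h_a-2\gamma,\ h_a+b+2\gamma\,].\tag{1}$$
This follows from the property of $\Pi$ and Hoeffding's inequality, applied to $O(n)$ subsets of $P_\sigma$.

*Proof of Lemma 3.2.* We describe `Agree` for any $P_\sigma$ with $b\le1/3-\delta/2=1/3-10\gamma$. Each member starts with its input as its value. For each king position in turn:

1. Post the value and poll. Propose $a$ if at least $2/3$ of the queries return $a$. Otherwise propose $\bot$.
2. Post the proposal and poll. Adopt a value $a\ne\bot$ if at least $1/3$ of the queries return it. Be *firm* in this phase if at least $2/3$ do.
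3. Post the value and query the king, using its full identity as the prefix. If not firm, adopt the king's value.

Suppose core members propose two different values other than $\bot$. Then (1) gives $2(2/3-b-2\gamma)\le1-b$. This means $b\ge1/3-4\gamma$, a contradiction. So the core proposes at most one such value $a$. Since $b+2\gamma<1/3$, no other value is adopted in Step 2.

If some core member is firm, then in Step 2 we have $h_a\ge2/3-b-2\gamma\ge1/3+8\gamma$. All core members therefore adopt $a$, including any king in the core. Hence the core agrees after the phase of the common core king, whether or not anyone is firm.

If the core starts a phase in agreement, then $h_a=1-b$ in both polls and every core member is firm. So agreement persists, and a common input is preserved. ∎

*Proof of Lemma 3.3.* Apply Lemma 3.1 with ground set $\Pi$, $m=|\Pi|$, $d=r$, and seeds as labels. Truncate or pad the set for seed $z$ to a sequence of $2r$ orderings, called the *seats* of $z$.

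The procedure moves up the tree of prefixes, handling all prefixes of one length in parallel. At a leaf, a node forms a seed from $\Lambda$ copies of its identity with independent uniform nonces. At an inner prefix $\sigma$, each member of $P_\sigma$ does the following.

1. Post the current seed. For $i\in\{0,1\}$, poll $P_{\sigma i}$ and let $z_i$ be the most frequent answer.
2. For each of the $4r$ indices $(i,j)\in\{0,1\}\times[2r]$, post an independent uniform nonce and an independent uniform bin in $[4r/\Lambda]$. Read the record (author, nonce, bin) for index $(i,j)$ by querying $P_{\sigma i}$ with seat $j$ of $z_i$.
3. Run `Agree` within $P_\sigma$ on each of the $4r$ records. The kings are the $2\Lambda$ identities in $z_0$ and $z_1$.
4. Take the first bin with the fewest records. It has at most $\Lambda$ of them. Their (author, nonce) pairs, padded to length $\Lambda$, form the new seed.

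This takes $\tilde O(1)$ exchanges.

For the analysis, start at the root and repeatedly move to a nonempty child whose fraction of non-core members is no larger than its parent's. Every prefix on this path has $b\le1/3-\delta/2$, and the path ends at a member of $H$.

For a non-root $\sigma$ on the path, let $A_\sigma$ be the orderings in which the first member of $P_\sigma$ is in $H$. Then $|A_\sigma|\ge2|\Pi|/3$. Let $W_\sigma$ be the nonces that occur in no seed exceptional for $A_\sigma$ or $\Pi$ in the seat family. Only $O(\Lambda N\log N)\le Q/2$ nonces are excluded. A seed with a nonce in $W_\sigma$ is not truncated and has at least $r/2$ seats in $A_\sigma$. At the root, put $W_\sigma=W$.

We show, from the leaf upward, that w.h.p. all members of $H_\sigma$ obtain one seed with an entry in $H_\sigma\times W_\sigma$. At the leaf, this fails with probability at most $2^{-\Lambda}$.

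Suppose it holds for the child $\sigma i$ on the path. By (1), all members of $H_\sigma$ obtain that child's seed as $z_i$. It contains a core identity, so Lemma 3.2 applies in Step 3.

It also has a nonce in $W_{\sigma i}$. Hence, for at least $r/2$ indices, fixed before Step 2, all members of $H_\sigma$ read the same record from a core author. `Agree` preserves these records.

Each of these records independently has a given bin and a nonce in $W_\sigma$ with probability at least $\Lambda/(8r)$. A given bin therefore lacks such a record with probability at most $e^{-\Lambda/16}$. So w.h.p. every bin has one, including the bin chosen in Step 4. The statement at the root is the lemma. ∎
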